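\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\e}{\mathrm{e}}
\newcommand{\hl}{\hat{\ell}}
\newcommand{\eq}{\mathrm{eq}}
\newcommand{\Erl}{\mathrm{Erl}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\title{Optimality Gap and Update Cost of\\ Self-Learning Threshold Load Balancing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the self-learning threshold policy of Goldsztajn et al.\ for $n$ server pools with Poisson arrivals and exponential service times. The policy lowers its threshold when $k$ pools lie below it, and is known to be optimal on the fluid scale when it is suitably tuned. We prove a nonasymptotic guarantee for every time-varying load that is bounded above and away from zero. If the system starts with $O(n)$ tasks and the threshold starts at the smallest occupancy, then the total, unnormalized optimality gap is $O((k+\log n)^2/n)$ uniformly over all times. This order is attained when $\log n\ll k\le n/4$. In particular, for $k\ll\sqrt n$ the occupancy state at any given time matches that of Join the Shortest Queue in total variation. We also count threshold updates on a finite horizon, for $\log n\ll k\ll n$ and initial states that follow a fixed profile. If the load is smooth, the fluid trajectory is nondegenerate and its smallest occupancy drops at least once, then the mean number of updates has order $1+n/k^3$, and superfluous updates disappear if and only if $k\gg n^{1/3}$. Finally, for the fluid model with a constant noninteger load and fixed $k/n$, we give a necessary and sufficient condition for the threshold to settle at the optimal value from every initial condition.
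\end{abstract}

\section{Introduction}

Consider a dispatcher that sends each arriving task to one of $n$ server pools. The duration of a task is not affected by the other tasks in its pool, but its quality of service is, so the dispatcher tries to keep the occupancies level. When service times are exponential, Join the Shortest Queue (JSQ) does this optimally, using the occupancies of all the pools.

Goldsztajn, Borst, van Leeuwaarden, Mukherjee and Whiting \cite{source} proposed a policy that stores two bits per pool. The dispatcher only knows which pools are below a threshold and which are exactly at it. It raises the threshold when all the pools exceed it, and lowers the threshold when at least $k=\lceil(1-\alpha)n\rceil$ pools are below it. We call $k$ the \emph{tolerance}. The main result of \cite{source} concerns a constant load $\lambda$ per pool, a fixed $\alpha$ and the limit $n\to\infty$. It says that the threshold settles, and that if $\lambda$ is not an integer and $\alpha>\lambda/\lceil\lambda\rceil$, then it settles at $\lfloor\lambda\rfloor$ and the fluid occupancy becomes balanced.

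This leaves room for an error of $o(n)$ tasks, and gives no guarantee while the threshold is still moving. Under varying demand the threshold may move forever. We therefore ask two questions about the same policy. How far from optimal is it, for a given $n$ and at an arbitrary time? And how often does it update the threshold? The second question matters because all the pools must be contacted after an update.

\subsection{Main contributions}

Service times are exponential throughout, and the load per pool $\lambda(t)$ lies between two positive constants.

\begin{itemize}
\item We bound the optimality gap of the learning policy by $C(k+\log n)^2/n$, for all $2\le k\le n$, all times and all measurable loads (Theorem~\ref{thm:gap}). The system starts with $O(n)$ tasks and satisfies the initial condition of \cite{source}. The bound has an additional transient term, which is zero if the threshold starts at the smallest occupancy. In that case the policy is fluid-optimal for $k\ll n$, diffusion-optimal for $k\ll n^{3/4}$, and has a vanishing \emph{unnormalized} gap for $k\ll n^{1/2}$. The load may equal or cross integers. The order of the bound cannot be improved for $\log n\ll k\le n/4$ (Proposition~\ref{prop:sharp}).

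\item For a fixed load function, initial states that follow a fixed profile and $\log n\ll k\ll n$, we identify the trajectory that the threshold tracks (Theorem~\ref{thm:track}). If this trajectory is regular in the sense of Definition~\ref{def:regular} and has a downward step, then the mean number of updates has order $1+n/k^3$, and $n^{1/3}$ is the critical tolerance for avoiding superfluous updates (Theorem~\ref{thm:updates}).

\item In the fluid model of \cite{source}, with constant noninteger $\lambda$ and fixed $\alpha$, we replace the sufficient condition $\alpha>\lambda/\lceil\lambda\rceil$ by a necessary and sufficient one (Theorem~\ref{thm:alpha}). We also show that any $\alpha>1/2$ gives an equilibrium threshold of at most $\lceil\lambda\rceil$, so no upper bound on the load is needed for tuning.
\end{itemize}

Under the hypotheses of the second item, a tolerance $n^{1/3}\ll k\ll n^{1/2}$ achieves both goals. The occupancy at any given time matches that of JSQ in total variation, and with high probability the threshold changes only as often as the fluid trajectory requires.

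\subsection{Related work}

Diffusion optimality is proved in \cite{source} for the static threshold $\lfloor\lambda\rfloor$, which requires knowing the load. The closest later work on the learning scheme is by Goldsztajn, Borst and van Leeuwaarden \cite{learning}. They take $k=o(n)$ with $k\ge n^{1/2+\varepsilon}$, and consider time intervals on which the load stays strictly between two consecutive integers. They prove that after a transient the threshold is optimal and the load is balanced on the fluid scale. They also treat coarser thresholds, and Coxian service times under a simpler learning scheme; we consider neither. The same authors extend the policy to heterogeneous pools in \cite{utility} and prove stationary optimality on the fluid scale. We are not aware of earlier finite-$n$ bounds on the gap between the learning policy and JSQ, or of earlier estimates for its number of updates.

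The optimality of JSQ goes back to \cite{menich,sparaggis}. Mukherjee et al.\ \cite{mukherjee} derive its fluid and diffusion limits. They also compare it with policies that always choose one of the $k$ least occupied pools, with an error that is linear in $k$. Our coupling is in the spirit of theirs and of \cite[Proposition 2]{source}, where a static threshold policy and JSQ are shown to agree once the levels below the threshold are aggregated. The new ingredient is a lagged copy of the threshold, which preserves this exact agreement through updates and leads to the error $k^2/n$.

Reflection maps are used to describe JSQ and related policies in \cite{budhiraja,utility}. The cube-root scale of a queue that passes through saturation is due to Newell \cite{newell}; see also \cite{mandelbaum}. We show that such a queue drives the threshold. The Erlang equilibria in Theorem~\ref{thm:alpha} come from \cite[Example 1]{source}.

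\subsection{Outline of the paper}

Section~\ref{sec:model} specifies the model and the policy. Section~\ref{sec:gap} bounds the optimality gap, and Section~\ref{sec:learning} studies the threshold process and the choice of the tolerance. Appendix~\ref{app:various} contains auxiliary proofs and Appendix~\ref{app:updates} proves the cube-root law.

\section{Model and threshold policy}\label{sec:model}

There are $n$ pools, each with infinitely many servers. Service times are independent and exponential with mean one. Arrivals form a Poisson process of intensity $n\lambda(t)$, where $\lambda$ is measurable and
\[
0<\lambda_-\le\lambda(t)\le\lambda_+<\infty\quad\text{for all }t\ge0.
\]
Let $X_p$ be the number of tasks in pool $p$, let $N=\sum_pX_p$, and let $Q_i$ be the number of pools with at least $i$ tasks. The sequence $Q=(Q_i)_{i\ge0}$ is the occupancy state. A star marks the corresponding quantities for a system that uses JSQ and has the same initial state.

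\subsection{Self-learning threshold policy}

The policy has an integer tolerance $2\le k\le n$ and maintains an integer threshold $\ell\ge0$. Let $G=n-Q_\ell$ be the number of pools below the threshold. We call a state \emph{admissible} if
\[
\min_pX_p\le\ell\quad\text{and}\quad G<k.
\]
This is the finite-$n$ form of the initial condition in \cite[Theorem 5]{source}. It holds, for instance, if $\ell=\min_pX_p$. We always start from an admissible state.

An arriving task goes to a pool chosen uniformly among those with fewer than $\ell$ tasks. If there is none, then the pool is chosen uniformly among those with exactly $\ell$ tasks. The threshold is then updated.
\begin{itemize}
\item If all the pools now have more than $\ell$ tasks, then $\ell$ increases by one.
\item If $G\ge k$ held just before the arrival, then $\ell$ decreases by one.
\end{itemize}
This is the rule of \cite[Section 4.1]{source} in its token formulation, and the rule of \cite{learning} with unit steps.\footnote{The first formulation in \cite[Section 4.1]{source} also raises the threshold when $n-1$ pools exceed it and the remaining pool is strictly below it. We do not use that variant.} Since $k\ge2$, the two cases exclude each other and $\min_pX_p\le\ell$ holds at all times. Hence the dispatching rule is always defined.

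\subsection{Performance measure}

For an occupancy vector $x$, define the deficit at level $j$ and the number of pairs of tasks that share a pool:
\[
D_j(x)=\sum_p(j-x_p)^+,\qquad f(x)=\sum_p\binom{x_p}{2}.
\]
We abbreviate $D_j=D_j(X)$ and $D_j^*=D_j(X^*)$. If $x$ and $y$ contain the same number of tasks, then $D_j(x)-D_j(y)=\sum_p(x_p-j)^+-\sum_p(y_p-j)^+$. Summing over $j$ gives
\[
\Phi(x,y):=\sum_{j\ge1}\left[D_j(x)-D_j(y)\right]=f(x)-f(y).
\]
JSQ minimizes every expected deficit among nonanticipating policies; see Lemma~\ref{lem:coupling}. We define the \emph{optimality gap} as
\[
\Gamma(t)=Ef(X(t))-Ef(X^*(t)).
\]
Note that it is not divided by $n$.

The gap controls other utilities as well. Suppose that a pool with $i$ tasks has utility $\varphi(i)$, where the second differences of $\varphi$ lie in $[-M,0]$. Then $\varphi$ is an affine function plus a combination of the functions $(i-j)^+$ with coefficients in $[-M,0]$. Therefore no nonanticipating policy exceeds the expected total utility of the threshold policy at time $t$ by more than $M\Gamma(t)$.

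\section{Optimality analysis}\label{sec:gap}

We state the bound in Section~\ref{sub:statement}, construct the coupling in Section~\ref{sub:coupling} and give the proof in Section~\ref{sub:proof}. We assume that $N(0)\le Bn$ for a constant $B\ge1$. In this section $c$ and $C$ denote positive constants that depend only on $\lambda_-$, $\lambda_+$ and $B$, and may change from line to line.

\subsection{Optimality gap}\label{sub:statement}

\begin{theorem}\label{thm:gap}
Let $2\le k\le n$, let $\lambda$ be any measurable function with values in $[\lambda_-,\lambda_+]$, and start from an admissible state with $N(0)\le Bn$. Put $\kappa=k+\log n$ and $z_0=D_{\ell(0)-1}(X(0))$.
\begin{enumerate}
\item[(a)] For all $t\ge0$,
\[
0\le\Gamma(t)\le C\left(\frac{\kappa^2}{n}+z_0\,\e^{-cnt/\kappa}\right).
\]
\item[(b)] The policy can be coupled with JSQ so that $E\|Q(t)-Q^*(t)\|_1\le2\Gamma(t)$ and $P(Q(t)\ne Q^*(t))\le\Gamma(t)$ for all $t\ge0$, and
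\[
P\left(\sup_{t\le n}\|Q(t)-Q^*(t)\|_1>C\left(z_0+\frac{\kappa^2}{n}+\log n\right)\right)\le Cn^{-8}.
\]
\end{enumerate}
\end{theorem}

If the threshold starts at the smallest occupancy, then $z_0=0$. The function $\lambda$ may depend on $n$. The following corollary is immediate.

\begin{corollary}\label{cor:scales}
Suppose that the hypotheses of Theorem~\ref{thm:gap} hold with $z_0=0$, and let $n\to\infty$. If $k=o(n^{1/2})$, then the total variation distance between the laws of $Q(t)$ and $Q^*(t)$ vanishes uniformly over $t\ge0$. If $k=o(n^{3/4})$, then $n^{-1/2}\sup_{t\le n}\|Q(t)-Q^*(t)\|_1\to0$ in probability. If $k=o(n)$, then the latter holds with $n^{-1}$ in place of $n^{-1/2}$.
\end{corollary}

Thus for $k=o(n^{3/4})$ the learning policy inherits the diffusion limits of JSQ stated in \cite[Theorems 3 and 4]{source}, including the one at integer loads.

The order $k^2/n$ has a simple explanation. The policy departs from JSQ only because some pools are two or more tasks below the threshold. Such pools appear at rate $O(k)$, since $O(k)$ pools are below the threshold, and each of them receives tasks at a rate of order at least $n/k$. The next proposition, proved in Appendix~\ref{app:various}, shows that this order is attained.

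\begin{proposition}\label{prop:sharp}
Let $\lambda\equiv1$ and start with $\ell(0)=2$ and two tasks in every pool. If $k/\log n\to\infty$ and $k\le n/4$, then $\Gamma(k/(4n))\ge ck^2/n$ for all large $n$.
\end{proposition}

\subsection{Coupling and lagged threshold}\label{sub:coupling}

Systems with the same number of tasks are coupled as follows. They share their arrival and departure times. In each system the tasks are listed in nondecreasing order of the occupancy of their pools. At a departure time, a single uniform index in $\{1,\dots,N\}$ selects the departing task in all the systems. The deficit $D_j$ then increases exactly when the index is at most
\begin{equation}\label{eq:r}
r_j(x):=\sum_px_p\ind{x_p\le j}=jD_{j+1}(x)-(j+1)D_j(x).
\end{equation}
At an arrival, JSQ replaces every $D_j$ by $(D_j-1)^+$, which is the smallest possible value. The threshold policy does the same for every $j\ge\ell$.

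\begin{lemma}\label{lem:coupling}
Let $X$ use a nonanticipating policy and let $Y$ use JSQ. Suppose that they start with the same number of tasks and with $D_j(X)\ge D_j(Y)$ for all $j$. Then these inequalities hold at all times. If $X$ also uses JSQ, then $E\Phi(X(t),Y(t))\le\e^{-2t}\Phi(X(0),Y(0))$.
\end{lemma}

\begin{proof}
Arrivals preserve the inequalities. A departure could only violate the $j$th one if $D_j(X)=D_j(Y)$ beforehand. In that case $r_j(X)\ge r_j(Y)$ by \eqref{eq:r}, so $D_j(X)$ increases whenever $D_j(Y)$ does. For the last claim, departures give $f$ the drift $-\sum_px_p(x_p-1)=-2f$, and arrivals do not increase $\Phi$ when both systems use JSQ.
\end{proof}

We now define the \emph{lagged threshold} $\hl$. It starts at $\ell(0)$. After each arrival and the possible update of $\ell$, we reset $\hl$ to $\ell$ if $D_{\hl-1}=0$, and leave it unchanged otherwise. Put
\[
Z=D_{\hl-1}\quad\text{and}\quad H=n-Q_{\hl}.
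\]
So $H$ counts the pools below the lagged threshold, and $Z\le\hl H$. Also $Z(0)=z_0$ and $H(0)<k$.

\begin{lemma}\label{lem:lag}
We always have $\ell\le\hl$, and the following properties hold.
\begin{enumerate}
\item[(a)] $H=Z=0$ right after every change of $\hl$.
\item[(b)] $D_j=D_j^*$ for all $j\ge\hl$. Consequently $\Phi(X,X^*)\le\hl Z$.
\item[(c)] $Z$ moves in unit steps and increases at rate at most $\hl H$. If $Z>0$, then an arrival lowers $Z$ with probability at least $Z/(\hl H)$. If $\ell<\hl$, then $Z>0$ and every arrival lowers $Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
If an update makes $\ell$ exceed $\hl$, then all the pools have at least $\ell$ tasks and $\hl$ is reset at once. If a reset lowers $\hl$, then all the pools have at least $\hl-1\ge\ell$ tasks. This proves (a) and $\ell\le\hl$.

The equalities in (b) hold initially. Departures preserve them because $r_j$ depends only on $D_j$ and $D_{j+1}$. Arrivals preserve them because $j\ge\hl\ge\ell$. At a reset we have $0\le D_j^*\le D_j=0$ for all $j<\hl$, so all the deficits agree and (b) holds for the new value of $\hl$. The bound on $\Phi$ follows from $D_j\le Z$ for $j<\hl$.

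By (a), resets do not change $Z$. Its upward rate is $r_{\hl-1}(X)\le\hl H$. If $\ell=\hl$ and $Z>0$, then the task goes to a uniformly chosen pool out of $H$, and at least $Z/\hl$ of these have fewer than $\hl-1$ tasks. If $\ell<\hl$, then $Z>0$, as otherwise a reset would have occurred. Every arrival then lowers $Z$ because $\hl-1\ge\ell$.
\end{proof}

\subsection{Proof of the bound on the gap}\label{sub:proof}

We use Bernstein's inequality for martingales \cite[Lemma 2.1]{geer}. If $M$ is a compensated counting process whose compensator at time $t$ is at most $v$, then
\begin{equation}\label{eq:bernstein}
P\Big(\sup_{s\le t}|M(s)|\ge y\Big)\le2\exp\left(-\frac{y^2}{2v+2y/3}\right).
\end{equation}
The supremum of $N$ over an interval of unit length is stochastically at most $Bn$ plus a Poisson variable of mean $2n\lambda_+$. With $B'=B+2\lambda_++1$, it follows that
\begin{equation}\label{eq:N}
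EN(s)^4\le Cn^4\quad\text{and}\quad P\Big(\sup_{[s,s+n]}N\ge B'n\Big)\le C\e^{-cn}\quad\text{for all }s\ge0.
\end{equation}
Since $\ell Q_\ell\le N$, we also have
\begin{equation}\label{eq:high}
G>n/2\quad\text{whenever}\quad\ell>2N/n.
\end{equation}

The main step is to show that $H$ stays of order $\kappa$, even while $\hl$ lags behind $\ell$. Define
\begin{gather*}
L=\lceil B+B'\rceil,\qquad a=(L+5)/\lambda_-,\qquad A=La+3,\\
K=k+\lceil10(16La+2)\log n\rceil,\qquad\beta=LAK.
\end{gather*}
Let $\zeta$ be the first time at which $N\ge Ln$ or $H\ge AK$.

\begin{lemma}\label{lem:H}
If $k\le n/2$ and $a\beta\le n$, then $\hl\le L$ before $\zeta$ and $P(\zeta\le n)\le Cn^{-8}$.
\end{lemma}

\begin{proof}
Admissibility and \eqref{eq:high} give $\ell(0)\le2B\le L$. The threshold can only rise to $j$ when $N\ge jn$, and $\hl$ is a current or past value of $\ell$. This proves the first claim.

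Let $\delta=aK/n$. Consider the processes that count arrivals, departures and upward jumps of $Z$, all stopped at $\zeta$. Their intensities are at most $Ln$. Apply \eqref{eq:bernstein} with $y=K/2$ and $v=2LaK$ on each interval $[i\delta,(i+2)\delta]$ with $i\delta\le n$. Outside an event of probability $Cn^{-8}$, each count differs from its compensator by less than $K$ over every subinterval of $[0,n]$ of length at most $\delta$. By \eqref{eq:N} we may also assume that $N<Ln$ on $[0,n]$.

Suppose that nevertheless $\zeta\le n$, so that $H(\zeta)\ge AK$. By Lemma~\ref{lem:lag}(a), $H$ increases only at departures and in unit steps. Let $\sigma$ be the last time before $\zeta$ at which $H$ jumps from $K-1$ to $K$. At least $(La+2)K$ departures occur in $(\sigma,\zeta]$, whereas an interval of length at most $\delta$ contains fewer than $(La+1)K$. Hence $\sigma+\delta<\zeta$.

On $[\sigma,\zeta]$ we have $H\ge K\ge k$, so $\hl$ is constant. If $\ell=\hl$ at time $\sigma$, then $G=H\ge k$ and the next arrival lowers $\ell$. The threshold cannot rise back to $\hl$, since that requires $H=0$. By Lemma~\ref{lem:lag}(c), all the arrivals in $(\sigma,\sigma+\delta]$ lower $Z$, except possibly the first.

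There are more than $n\lambda_-\delta-K=(L+4)K$ such arrivals. On the other hand $Z(\sigma)\le LK$, and $Z$ has fewer than $\beta\delta+K\le2K$ upward jumps in this interval. Thus $Z(\sigma+\delta)<1-2K<0$, a contradiction.
\end{proof}

To pass from the horizon $n$ to all times we restart the coupling, using the next lemma. Its proof is in Appendix~\ref{app:various}.

\begin{lemma}\label{lem:restart}
Let $k\le n/2$ and $t>n$, and let $\sigma$ be the first time in $[t-n,\infty)$ at which the state is admissible. The event $\mathcal E=\{\sigma\le t-n/2,\ N(\sigma)\le B'n\}$ has probability at least $1-C\e^{-cn}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
By Lemma~\ref{lem:coupling}, $\Phi(X,X^*)$ is a sum of nonnegative integers. Since $Q_j=n-D_j+D_{j-1}$, we have $\|Q-Q^*\|_1\le2\Phi(X,X^*)$. This gives $\Gamma\ge0$ and the first two claims in (b).

The policy always picks uniformly among the pools below some level, so the chosen pool has mean occupancy at most $N/n$. Hence $\dot\Gamma\le\lambda_+EN-2\Gamma$ almost everywhere, and $\Gamma\le Cn$. Also $\|Q-Q^*\|_1\le2N$. Together with \eqref{eq:N}, these bounds prove the theorem when $k>\varepsilon n$ or $n\le n_0$, for any constants $\varepsilon>0$ and $n_0$. We may therefore assume that the hypotheses of Lemma~\ref{lem:H} hold, both for $B$ and with $B'$ in place of $B$.

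By Lemma~\ref{lem:lag}(c), before $\zeta$ the process $Z$ increases at rate at most $\beta$ and decreases at rate at least $\gamma Z$, where $\gamma=n\lambda_-/\beta$. So $\e^{\gamma t}(Z(t)-\beta/\gamma)$, stopped at $\zeta$, is a supermartingale, and
\[
E[Z(t);\,t<\zeta]\le z_0\e^{-\gamma t}+\beta/\gamma.
\]
Here $\gamma\ge cn/\kappa$ and $\beta/\gamma\le C\kappa^2/n$. For $t\le n$, Lemma~\ref{lem:lag}(b) yields
\[
\Gamma(t)\le L\,E[Z(t);\,t<\zeta]+E[N(t)^2;\,\zeta\le n].
\]
The last term is at most $Cn^{-2}$ by the Cauchy--Schwarz inequality, \eqref{eq:N} and Lemma~\ref{lem:H}. This proves (a) for $t\le n$.

Next let $z_1=\max\{z_0,\lceil2\beta/\gamma\rceil\}$. While $Z>z_1$ and before $\zeta$, the downward rate of $Z$ is at least twice the upward rate, so $2^Z$ is a supermartingale. An excursion above $z_1$ thus reaches $z_1+1+y$ with probability at most $2^{-y}$. The mean number of excursions before $\zeta\wedge n$ is at most $\beta n\le Cn^2$. Taking $y=\lceil10\log_2n\rceil$ gives
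\begin{equation}\label{eq:supZ}
P\Big(\zeta\le n\ \text{ or }\ \sup_{t\le n}Z(t)>C\big(z_0+\kappa^2/n+\log n\big)\Big)\le Cn^{-8}.
\end{equation}
By Lemma~\ref{lem:lag}(b), this completes the proof of (b).

Finally let $t>n$, and take $\sigma$ and $\mathcal E$ from Lemma~\ref{lem:restart}. On $\mathcal E$, add to the coupling a system $Y$ that uses JSQ from $Y(\sigma)=X(\sigma)$. Then
\[
\Phi(X(t),X^*(t))=\Phi(X(t),Y(t))+\Phi(Y(t),X^*(t)).
\]
Condition on the history up to $\sigma$, and note that $n/2\le t-\sigma\le n$. The state at $\sigma$ is admissible and its deficit at level $\ell-1$ is at most $Cn$, by \eqref{eq:high}. The case already proved, with $B'$ in place of $B$, bounds the mean of the first term by $C\kappa^2/n+Cn\e^{-cn}$. By Lemma~\ref{lem:coupling}, the mean of the second term is at most $\e^{-n}(B'n)^2$. The complement of $\mathcal E$ contributes at most $E[N(t)^2;\mathcal E^c]\le Cn^2\e^{-cn}$. Hence $\Gamma(t)\le C\kappa^2/n$.
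\end{proof}

\section{Learning the optimal threshold}\label{sec:learning}

Theorem~\ref{thm:gap} favors a small tolerance. We now determine what a small tolerance costs. Section~\ref{sub:fluid} introduces a fluid model, Section~\ref{sub:track} shows that the threshold tracks it and Section~\ref{sub:updates} counts the updates. Section~\ref{sub:alpha} returns to the setting of \cite{source}, where $k/n$ is fixed.

The following \emph{standing assumptions} apply in Sections~\ref{sub:fluid}--\ref{sub:updates}. The horizon $T$, the function $\lambda$ and a profile $(q_i)_{i\ge0}$ do not depend on $n$. The tolerance satisfies $k/\log n\to\infty$ and $k/n\to0$. The initial states satisfy, for all $p$ and $i$,
\[
X_p(0)\le B,\qquad|Q_i(0)-nq_i|\le B\sqrt n,\qquad\ell(0)=\min_pX_p(0)=\max\{i:q_i=1\}.
\]
An empty system with $\ell(0)=0$ is one example. Constants may now depend on all the fixed data, and statements are for large $n$.

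\subsection{Fluid model}\label{sub:fluid}

Under JSQ the deficit $D_j^*$ behaves as a single-server queue. It increases at rate $r_j^*=r_j(X^*)$ and, when positive, decreases at rate $n\lambda$. This suggests the following model. Let $u$ solve $\dot u=\lambda-u$ with $u(0)=\sum_{i\ge1}q_i$. With $L$ as in Section~\ref{sub:proof}, put $d_L=L-u\ge1$ and $d_0=0$. For $j=L-1,\dots,1$, define $d_j$ by
\begin{equation}\label{eq:fluid}
d_j=\Psi\left(\sum_{i=1}^j(1-q_i)+\int_0^{\cdot}\big[b_j(s)-(j+1)d_j(s)\big]ds\right),\qquad b_j=jd_{j+1}-\lambda,
\end{equation}
and let $b_0=-\lambda$. Here $\Psi(y)(t)=y(t)-\min\{0,\inf_{s\le t}y(s)\}$ is the reflection map. It is Lipschitz for the uniform norm, so each equation has a unique continuous solution. The function $b_j$ is the drift of the $j$th queue near zero, and
\[
m(t)=\max\{j:d_j(t)=0\}
\]
is the smallest occupancy in the fluid model.

Let $\xi$ be the first time at which $|D_j^*-nd_j|>n^{3/5}$ for some $j\le L$. The next lemma is proved in Appendix~\ref{app:various}.

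\begin{lemma}\label{lem:fluid}
We have $N\le Ln$ before $\xi$, and $P(\xi\le T)\le Cn^{-8}$.
\end{lemma}

By \eqref{eq:r}, before $\xi$ and for $1\le j<L$,
\begin{equation}\label{eq:drift}
r_j^*\le Ln\quad\text{and}\quad r_j^*-n\lambda=nb_j-(j+1)D_j^*+O(n^{3/5}).
\end{equation}

\subsection{Convergence of the threshold}\label{sub:track}

Let $\mathcal G$ be the event that $\xi>T$ and $Z<k$ on $[0,T]$. Since $z_0=0$ and $\kappa^2/n+\log n=o(k)$, Lemma~\ref{lem:fluid} and \eqref{eq:supZ} give $P(\mathcal G^c)\le Cn^{-8}$.

Define $I_j=\ind{\ell\ge j}$ for $j\ge1$. Every update switches exactly one of these indicators on or off. The next lemma shows that $I_j$ is controlled by the single queue $D_j^*$, whose dynamics do not involve the threshold.

\begin{lemma}\label{lem:switch}
On $\mathcal G$ the following properties hold during $[0,T]$.
\begin{enumerate}
\item[(a)] $I_j$ is on whenever $D_j^*=0$, and it only switches on at such times.
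\item[(b)] $I_j$ only switches off at arrivals that find $D_j^*\ge k$, and it is off after every arrival that finds $D_j^*\ge2k$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\ell<\hl$, then $G\le D_\ell\le Z<k$. So the threshold only decreases when $\ell=\hl$, and thus $\ell\ge\hl-1$ always. Just before a decrease, Lemma~\ref{lem:lag}(b) gives $D_\ell^*=D_\ell\ge G\ge k$. This is the first part of (b).

Suppose that $D_j^*=0$. If $j<\hl$, then $j\le\ell$. If $j\ge\hl$, then $D_j=0$, so $j\le\min_pX_p\le\ell$. Conversely, $D_j^*\le D_j=0$ when $\ell$ rises to $j$. This proves (a).

If an arrival finds $D_j^*\ge2k$, then $D_j>Z$ and so $j\ge\hl\ge\ell$. If $\ell=j$, then $G=D_j-Z>k$ and the threshold decreases. If $\ell<j$, then $I_j$ stays off by (a).
\end{proof}

\begin{theorem}\label{thm:track}
Under the standing assumptions, fix $0\le s<s+\eta\le t\le T$. Each of the following conclusions holds with probability at least $1-Cn^{-8}$.
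\begin{enumerate}
\item[(a)] If $d_j>0$ on $[s,t]$, then $\ell<j$ on $[s+\eta,t]$.
\item[(b)] If $d_j=0$ on $[s,t]$ and $\sup_{[s,t]}b_j<0$, then $\ell\ge j$ on $[s+\eta,t]$.
\end{enumerate}
In particular, if $m=j$ on $[s,t]$ and $\sup_{[s,t]}b_j<0$, then $\ell=m$ on $[s+\eta,t]$ with such a probability.
\end{theorem}

\begin{proof}
In case (a), on $\mathcal G$ we have $D_j^*\ge cn\ge2k$ throughout $[s,t]$. An arrival occurs in $(s,s+\eta)$ with probability at least $1-\e^{-cn}$, and Lemma~\ref{lem:switch} applies.

Case (b) is trivial for $j=0$. For $j\ge1$, \eqref{eq:drift} gives $r_j^*-n\lambda\le-cn$ on $[s,t]$ before $\xi$. When $D_j^*>0$, the drift of $w^{D_j^*}$ is $(w-1)(r_j^*-n\lambda/w)w^{D_j^*}$. For a constant $w>1$ close to one, this is at most $-cnw^{D_j^*}$. Since $D_j^*(s)\le n^{3/5}$ if $\xi>s$, the probability that $\xi>T$ and $D_j^*$ avoids zero on $[s,s+\eta]$ is at most $w^{n^{3/5}}\e^{-cn\eta}$. Each later excursion from zero reaches $k$ before $t\wedge\xi$ with probability at most $w^{1-k}$, and the mean number of excursions is at most $LnT$. The claim follows from Lemma~\ref{lem:switch} and $k/\log n\to\infty$.
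\end{proof}

For a load between two consecutive integers we obtain a settling time. The bounds in \cite[Proposition 7]{source} and \cite{learning} are sums of two terms, one for descending and one for ascending. Under our standing assumptions the maximum suffices.

\begin{corollary}
Suppose also that $j<\lambda_-\le\lambda_+<j+1$ for an integer $j$. With $\log^+y=\log\max\{y,1\}$, let
\[
\bar t=\max\left\{\log\frac{\lambda_-}{\lambda_--j},\ \log^+\frac{u(0)-\lambda_+}{j+1-\lambda_+}\right\}.
\]
For each $\eta>0$, we have $\ell=j$ on $[\bar t+\eta,T]$ with probability at least $1-Cn^{-8}$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:fluid}, the fluid model inherits the inequalities $j+1-u\le d_{j+1}\le d_j+1$ from the deficits. The first gives $d_{j+1}>0$ after $\bar t$. The second gives $b_j-(j+1)d_j\le j-\lambda_--d_j$. Hence $d_j(t)\le(j-\lambda_-+\lambda_-\e^{-t})^+$. After $\bar t$ we thus have $m=j$ and $b_j\le j-\lambda_-<0$.
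\end{proof}

\subsection{Number of updates}\label{sub:updates}

Theorem~\ref{thm:track} does not describe the threshold near the jumps of $m$. For that we exclude tangencies in the fluid model.

\begin{definition}\label{def:regular}
The fluid model is \emph{regular} if $\lambda$ is continuously differentiable and, for each $1\le j<L$, the zero set of $d_j$ in $[0,T]$ is a finite, possibly empty, union of disjoint intervals $[\sigma,\tau]$ with $\sigma<\tau$ such that
\[
b_j<0\text{ on }[\sigma,\tau),\qquad\dot b_j(\tau)>0\text{ if }\tau<T,\qquad b_j(T)<0\text{ if }\tau=T.
\]
An endpoint $\tau<T$ is called a \emph{descent time}. We denote by $J$ the number of endpoints in $(0,T)$, summed over $j$. This is the number of unit steps made by $m$.
\end{definition}

At a descent time we have $b_j(\tau)=0$, because otherwise $d_j$ would stay at zero. Then $d_{j+1}(\tau)=\lambda(\tau)/j>0$, so $b_j$ is indeed differentiable near $\tau$.

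\begin{theorem}\label{thm:updates}
Suppose that the standing assumptions hold and that the fluid model is regular. Let $U$ be the number of threshold updates in $[0,T]$.
\begin{enumerate}
\item[(a)] $EU\le C(1+n/k^3)$. If $k/n^{1/3}\to\infty$, then $P(U=J)\to1$.
\item[(b)] If there is a descent time, then $EU\ge c(1+n/k^3)$. Moreover, $P(U\ge J+2)$ stays bounded away from zero along any subsequence with $k=O(n^{1/3})$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:updates}. Informally, the queue $D_j^*$ passes through saturation at a descent time. Its drift has little effect on excursions of height $k$ during a period of length $1/k$. Such an excursion takes time $k^2/n$ and causes two updates, which gives about $n/k^3$ updates. Descent times occur even at constant load.

\begin{example}
Let $\lambda\equiv1/2$, $q_1=1$, $q_2=3/4$, $q_3=0$ and $T=1$. Then $d_j=j-u>0$ for $j\ge2$, and $b_1(t)=1-\frac54\e^{-t}$. The model is regular, with $J=1$ and the descent time $\log(5/4)$. The threshold reaches the optimal value zero in a single update, with probability tending to one, if and only if $k/n^{1/3}\to\infty$.
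\end{example}

\subsection{Tuning with a fixed fraction}\label{sub:alpha}

Now let $\lambda>0$ be constant and fix $\alpha\in(0,1)$. The limits as $n\to\infty$ are the \emph{fluid systems} $(q(t),\ell(t))$ of \cite[Definition 2 and Theorem 5]{source}, where $q_i(t)$ is the fraction of pools with at least $i$ tasks. We need the following facts from that paper. A fluid system satisfies $q_{\ell(t)}(t)\ge\alpha$ for all $t$, and $\sum_{i\ge1}q_i(t)\to\lambda$. While $\ell$ is constant and $q_\ell<1$,
\begin{equation}\label{eq:sourcefluid}
\dot q_i=\lambda\frac{q_{i-1}-q_i}{1-q_\ell}\ind{i\le\ell}-i(q_i-q_{i+1})\quad\text{for }i\ge1.
\end{equation}
An equilibrium of \eqref{eq:sourcefluid} with $\alpha\le q_\ell<1$ is a fluid system. Finally, $\ell(t)$ is eventually equal to some $\ell_\eq$, and $\ell_\eq\ge\lfloor\lambda\rfloor$ if $\lambda$ is not an integer \cite[Theorem 6 and Proposition 6]{source}.

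Let $\Erl(l,\nu)=(\nu^l/l!)/\sum_{i=0}^l\nu^i/i!$ be the Erlang loss probability.

\begin{theorem}\label{thm:alpha}
An integer $l>\lambda$ is the equilibrium threshold of some fluid system if and only if $\Erl(l,\lambda/(1-\alpha))\ge\alpha$. Hence, for noninteger $\lambda$, all fluid systems settle at $\lfloor\lambda\rfloor$ if and only if
\[
\Erl\left(\lceil\lambda\rceil,\frac{\lambda}{1-\alpha}\right)<\alpha.
\]
Moreover, $\ell_\eq\le\lambda+(1-\alpha)/\alpha$ for every $\lambda>0$ and every fluid system.
\end{theorem}

\begin{proof}
Put $\nu=\lambda/(1-\alpha)$ and suppose that $\ell_\eq=l>\lambda$. From some time $t_0$ on we have $\ell=l$ and $\alpha\le q_l\le l^{-1}\sum_{i\ge1}q_i<1$. Then \eqref{eq:sourcefluid} gives
\[
\dot q_i\ge\nu(q_{i-1}-q_i)-iq_i+iq_{i+1}\ind{i<l}\quad\text{for }1\le i\le l.
\]
With equality, these are the equations for the tail probabilities of a loss system with $l$ servers and offered load $\nu$. The off-diagonal coefficients are nonnegative, so $(q_1,\dots,q_l)$ dominates the solution that has the same value at $t_0$. That solution converges to the stationary tails, whose sum is the carried load $\nu(1-\Erl(l,\nu))$. Hence the carried load is at most $\lambda$, which means that $\Erl(l,\nu)\ge\alpha$.

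Conversely, assume that $\Erl(l,\nu)\ge\alpha$. The carried load is continuous in the offered load and tends to $l>\lambda$, so it equals $\lambda$ for some $\nu'\ge\nu$. Then $\theta:=\Erl(l,\nu')=1-\lambda/\nu'\ge\alpha$. The stationary tails for $\nu'$ form an equilibrium of \eqref{eq:sourcefluid} with $q_l=\theta$, and thus a fluid system. The second claim follows because $\Erl(l,\nu)$ decreases in $l$.

For the last claim, we may assume that $l=\ell_\eq>\lambda$. Let $p_i$ be the stationary probability of $i$ idle servers at load $\nu'$. The ratios $p_{i+1}/p_i=(l-i)/\nu'$ decrease, so $\sum_{h\ge i}p_h\le p_i/p_0$. Summing over $i\ge1$ bounds the mean number of idle servers:
\[
l-\lambda\le\frac{1-\theta}{\theta}\le\frac{1-\alpha}{\alpha}.\qedhere
\]
\end{proof}

The bound in \cite{source} is $\ell_\eq\le\lambda+\lambda(1-\alpha)/\alpha$, so Theorem~\ref{thm:alpha} removes a factor $\lambda$ from the error. In particular, $\alpha>1/2$ ensures that $\ell_\eq\le\lceil\lambda\rceil$ at every load. For $\lambda=5.5$, any $\alpha>2/3$ yields the optimal threshold, whereas the condition of \cite{source} asks for $\alpha>11/12$.

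\appendix

\section{Proofs of various results}\label{app:various}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $t=k/(4n)\le1/16$. Let $\mathcal A$ be the event that at most $1.1nt$ tasks arrive by time $t$, at least $1.35nt$ of the initial tasks leave by time $3t/4$, and at most $2.5nt$ of them leave by time $t$. The three counts have means $nt$, at least $1.46nt$, and at most $2nt$. Chernoff bounds give $P(\mathcal A^c)\le3\e^{-ck}=o(n^{-3})$.

On $\mathcal A$ there are fewer than $k$ departures in $[0,t]$ and $N<3n$, so $\ell=2$ throughout. On $[3t/4,t]$ we also have $D_2\ge2n-N\ge nt/4$ and $G\ge D_2/2\ge nt/8$. The number $D_1$ of empty pools increases at rate $D_2-2D_1$. It decreases at rate at most $n$, and at rate $nD_1/G\le8D_1/t$ on $\mathcal A$. Therefore $z(s)=ED_1(X(s))$ satisfies
\[
\dot z\ge\frac{nt}{4}P(\mathcal A)-2z-\frac{8z}{t}-nP(\mathcal A^c)\ge\frac{nt}{8}-\frac{9z}{t}\quad\text{on }[3t/4,t]
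\]
for large $n$. It follows that $z(t)\ge(1-\e^{-9/4})nt^2/72\ge k^2/(1440n)$.

Under JSQ, $D_1^*$ increases at a rate equal to the number of pools with one task. This rate is below $k$ until the $k$th departure. Until then $D_1^*$ is dominated by an initially empty $M/M/1$ queue with load $k/n\le1/4$. Hence its mean at time $t$ is at most $2k/n+nP(\mathcal A^c)$. By Lemma~\ref{lem:coupling}, $\Gamma(t)$ is at least the difference of the two means, and $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:restart}]
By \eqref{eq:high}, an arrival lowers the threshold if it finds $\ell>2N/n$. Otherwise it finds $2^\ell\le4^{N/n}$. In both cases the increment of $2^\ell$ is at most $-\frac12 2^\ell+\frac32 4^{N/n}$. Since $N(s)$ is stochastically at most $Bn$ plus a Poisson variable of mean $n\lambda_+$, we have $E4^{N(s)/n}\le4^B\e^{3\lambda_+}$. Thus
\[
\frac{d}{ds}E2^{\ell(s)}\le n\lambda(s)\left(C-\tfrac12E2^{\ell(s)}\right)\quad\text{almost everywhere}.
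\]
As $\ell(0)\le2B$, we get $\sup_sE2^{\ell(s)}\le C$ and $P(\ell(t-n)>n)\le C2^{-n}$.

With probability at least $1-C\e^{-cn}$, more than $n$ tasks arrive in $(t-n,t-n/2]$. If $\sigma>t-n/2$, then each of them lowers the threshold, which is impossible when $\ell(t-n)\le n$. The bound on $N(\sigma)$ follows from \eqref{eq:N}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fluid}]
Before $\xi$ we have $D_L^*>0$, because $d_L\ge1$. So up to time $\xi$ no pool exceeds $L$ tasks under JSQ, and $D_L^*=Ln-N$. For $j<L$ we have $D_j^*=\Psi(F_j)$, where $F_j$ is the initial value of $D_j^*$, plus the number of its upward jumps, minus the number of arrivals.

Consider the processes that count arrivals, departures and these upward jumps, stopped at $\xi$. Their intensities are at most $Ln$. By \eqref{eq:bernstein}, they all stay within $n^{0.55}$ of their compensators on $[0,T]$, with probability at least $1-C\exp(-cn^{0.1})$. Let $\epsilon(t)=\max_{j\le L}\sup_{s\le t}|D_j^*(s)-nd_j(s)|$. On the latter event, \eqref{eq:r}, \eqref{eq:fluid}, the equation for $u$ and the Lipschitz property of $\Psi$ give
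\[
\epsilon(t)\le Cn^{0.55}+C\int_0^t\epsilon(s)ds\quad\text{for }t\le\xi\wedge T.
\]
By Gronwall's inequality $\epsilon(\xi\wedge T)\le Cn^{0.55}<n^{3/5}$, which forces $\xi>T$.
\end{proof}

\section{Proof of the cube-root law}\label{app:updates}

We prove Theorem~\ref{thm:updates}. By regularity, there are $c_0,\eta>0$ such that every zero interval $[\sigma,\tau]$ of every $d_j$ satisfies
\begin{equation}\label{eq:signs}
\begin{aligned}
b_j(t)&\le-c_0|t-\tau|&&\text{on }V^-=[(\sigma-\eta)^+,\tau],\\
b_j(t)&\ge c_0|t-\tau|&&\text{on }V^+=[\tau,\tau+\eta],\text{ if }\tau<T.
\end{aligned}
\end{equation}
We take $\eta$ so small that, for each $j$, distinct points among $0$, $T$ and the endpoints are more than $2\eta$ apart.

By Theorem~\ref{thm:track}, the following holds with probability tending to one. For each endpoint $\sigma>0$, the indicator $I_j$ is off at $\sigma-\eta$ and on at $\sigma+\eta$. For each endpoint $\tau<T$, it is on at $\tau-\eta$ and off at $\tau+\eta$. Let $\mathcal G'$ be the intersection of this event with $\mathcal G$. On $\mathcal G'$ we have $U\ge J$.

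\subsection{Upper bound}

The next lemma is a variant of Doob's upcrossing argument with a quartic test function.

\begin{lemma}\label{lem:cross}
Let $1\le x\le n^{2/5}$ be an integer. The mean number of passages of $D_j^*$ from $0$ to $x$ within $V^-\cap[0,\xi)$ is at most $Cn/x^3$. So is the mean number of passages from $x$ to $0$ within $V^+\cap[0,\xi)$.
\end{lemma}

\begin{proof}
Put $\theta=c_0|t-\tau|$. In $V^-\cap[0,\xi)$, call a period \emph{active} if it runs from a visit to $0$ until the next visit to $x$, or until the interval ends. If $D_j^*=y\in\{1,\dots,x-1\}$, then the drift of $y^4$ is
\[
(r_j^*-n\lambda)(4y^3+4y)+(r_j^*+n\lambda)(6y^2+1).
\]
By \eqref{eq:drift} and \eqref{eq:signs}, $r_j^*-n\lambda\le-n\theta+Cn^{3/5}$. Since $n^{3/5}y\le n$, the drift is at most
\[
Cny^2-4n\theta y^3\le Cn\min\{x^2,\theta^{-2}\}.
\]
At $y=0$ the drift is $r_j^*\le Ln$, which obeys the last bound because $\theta$ is bounded.

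The increment of $y^4$ is $x^4$ over each completed active period, and is nonnegative over an incomplete one. The indicator of the active periods, taken left-continuous, is predictable. So the mean number of passages is at most
\[
\frac{Cn}{x^4}\int_{-\infty}^{\infty}\min\{x^2,(c_0s)^{-2}\}\,ds\le\frac{Cn}{x^3}.
\]

In $V^+$, let active periods run from $x$ to $0$ and put $y=(x-D_j^*)^+$. If $y=0$, then the drift of $y^4$ is at most $n\lambda_+$. If $1\le y<x$, then the above formula holds with $r_j^*$ and $n\lambda$ exchanged. In this case $D_j^*\le x$, so \eqref{eq:drift} gives $n\lambda-r_j^*\le-n\theta+Cn^{3/5}$. The rest is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:updates}(a)]
Take $x=\min\{k,\lfloor n^{2/5}\rfloor\}$, so that $n/x^3\le n/k^3+Cn^{-1/5}$, and work on $\mathcal G$. By Lemma~\ref{lem:switch}, $D_j^*$ passes from $0$ to $x$ between a switch on of $I_j$ and the next switch off. It passes from $x$ to $0$ between a switch off and the next switch on. So the number of switches in $V^-$ or $V^+$ is at most two plus twice the number of passages counted in Lemma~\ref{lem:cross}.

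Outside these finitely many intervals $D_j^*\ge cn$, so $I_j$ cannot switch on and switches at most once in each remaining interval. The threshold never reaches $L$, because $D_L^*>0$. Hence $E[U;\mathcal G]\le C(1+n/x^3)$. Since $U$ is at most the number of arrivals, the Cauchy--Schwarz inequality gives $E[U;\mathcal G^c]\to0$.

If $k/n^{1/3}\to\infty$, then $n/x^3\to0$. With probability tending to one, $\mathcal G'$ occurs and there are no passages of either kind. Then $I_j$ cannot switch off in $V^-$ once $D_j^*$ has visited zero there. So it switches exactly once in $V^-$ if $\sigma>0$. If $\sigma=0$, then $D_j^*$ starts at zero and $I_j$ does not switch in $V^-$. In $V^+$ it starts on, ends off and cannot switch on after switching off, so it switches exactly once. In each remaining interval it starts off and stays off. Thus $U=J$.
\end{proof}

\subsection{Lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:updates}(b)]
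Let $\tau$ be a descent time for level $j$, and write $D=D_j^*$, $r=r_j^*$ and $x=2k$. We first consider values of $n$ with $k\le\rho n^{1/3}$, where $\rho$ is fixed; constants may depend on $\rho$. Define blocks
\[
[t_i,t_i+x^2/n],\qquad t_i=\tau-\frac2x+\frac{ix^2}{n},\qquad0\le i\le\lfloor n/x^3\rfloor.
\]
They have disjoint interiors and lie within distance $C/x$ of $\tau$. Call a block \emph{successful} if $\mathcal G$ occurs and, inside the block, $D$ visits $0$, then $x$, and then $0$ again. We show in two steps that each block is successful with probability at least $c$.

\emph{Step 1: $D(t_i)$ is of order $x$.} On $[\tau-\eta,\tau-1/x]$ and before $\xi$, we have $r-n\lambda\le-c_1n/x$ for a constant $c_1>0$. This follows from \eqref{eq:drift} and \eqref{eq:signs}, because $n^{3/5}=o(n/x)$. Let $\theta=\varepsilon/x$. For $D>0$, the drift of $\cosh(\theta D)$ equals
\[
(r-n\lambda)\sinh\theta\,\sinh(\theta D)+(r+n\lambda)(\cosh\theta-1)\cosh(\theta D).
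\]
For $D=0$ it equals $r(\cosh\theta-1)$. Using $\sinh y\ge\cosh y-1$ for $y\ge0$, and taking $\varepsilon$ to be a small constant, we bound the drift in both cases by
\[
\frac{c_1\varepsilon n}{x^2}\left(1-\frac12\cosh(\theta D)\right).
\]
If $\xi>\tau-\eta$, then $D(\tau-\eta)\le n^{3/5}$. Since $x=O(n^{1/3})$, we obtain for large $n$ that
\[
E[\cosh(\theta D(t_i));\,t_i<\xi]\le2+\exp\left(\frac{\varepsilon n^{3/5}}{x}-\frac{cn}{x^2}\right)\le3.
\]
By Markov's inequality, there is a constant $C_1$ such that $\mathcal B_i=\{t_i<\xi,\ D(t_i)\le C_1x\}$ has probability at least $1/2$.

\emph{Step 2: the queue oscillates within the block.} For $v\in[0,1]$, let $xF(v)$ be $D(t_i)$, plus the number of upward jumps of $D$, minus the number of arrivals, both counted in $(t_i,t_i+vx^2/n]$. Then $D(t_i+vx^2/n)=x\Psi(F)(v)$. Let $W$ be the martingale part of $F$, with $W(0)=0$.

If $\xi>T$, then \eqref{eq:drift} gives $|r-n\lambda|\le Cn/x$ on the block. Indeed, $b_j$ and $d_j$ are Lipschitz and vanish at $\tau$, and $D\le nd_j+n^{3/5}$. Hence there is a constant $R\ge1$ such that $|F-W|\le R-1$ on $\mathcal B_i\cap\{\xi>T\}$.

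Now condition on any state at time $t_i$ that is compatible with $\mathcal B_i$. Then $r(t_i)/n=\lambda(\tau)+o(1)$ and $N(t_i)\le Ln$. The mean number of arrivals and departures in the block is $O(x^2)=o(n)$, and each changes $r$ by at most $2j+1$. So the predictable quadratic variation of $W$ at $v$, which is the integral of $(r+n\lambda)/n$ in the rescaled time, converges in probability to $2\lambda(\tau)v$. The jumps of $W$ have size $1/x\to0$. By the martingale functional central limit theorem \cite[Theorem 7.1.4]{ethier}, these two properties imply that $W$ converges in law to a Brownian motion with variance parameter $2\lambda(\tau)$. This holds along any sequence of blocks and conditioning states.

Let $\phi$ be the piecewise linear function with values $0,-3R,0,-6R$ at $0,\frac13,\frac23,1$. The Brownian motion stays at uniform distance less than one from $\phi$ with positive probability. So there is $p>0$ such that $P(\sup|W-\phi|<1\mid\mathcal B_i)\ge p$ for all $i$ and all large $n$. On the intersection of this event with $\mathcal B_i\cap\mathcal G$ we have $|F-\phi|\le R$, and therefore
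\[
F(\tfrac13)<0,\qquad F(\tfrac23)-F(\tfrac13)\ge1,\qquad F(1)<\inf_{[0,2/3]}F.
\]
Thus $D$ visits zero in the first third of the block, is at least $x$ at the end of the second third, and visits zero in the last third. The block is successful with probability at least $p/2-Cn^{-8}$.

\emph{Conclusion.} By Lemma~\ref{lem:switch}, during a successful block $I_j$ is on, then off, and then on again. On $\mathcal G'$ it is also off at $\tau+\eta$, so it switches at least three times in $[\tau-\eta,\tau+\eta]$, and $U\ge J+2$. This proves the second claim.

Every successful block contains at least two updates, and there are at least $n/x^3$ blocks. Taking $\rho=1$, we get $EU\ge cn/k^3$ whenever $k\le n^{1/3}$. For $k>n^{1/3}$ it suffices that $EU\ge JP(\mathcal G')\ge1/2$.
\end{proof}

\end{document}
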